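# Low-rank Matrix Recovery from Repeated Quantized and Erroneous Measurements: Gaussian versus Logistic Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor that adds noise to a reading and quantizes it to $K$ levels can send $W$ independently randomized copies. If the reading is erroneous, all copies carry the same error. This paper asks how fast the copies nevertheless remove such errors from a low-rank matrix, when a constant fraction of the entries, at random locations, receive bounded adversarial errors. We find the exact large-matrix limit of the minimax root-mean-square error and show that its exponent depends on the noise distribution. With logistic noise the limit is $\Theta(1/W)$ for every $K$. With Gaussian noise it is $W^{-(K-1)+o(1)}$. The Gaussian result covers every three-level quantizer and, for larger $K$, all rational and almost all real boundaries. We also determine the exponent for finite matrices, which shows that the gain requires exponentially large dimensions. The main tool is a new approximation theorem: polynomials of degree $W$ in $k$ shifts of the Gaussian distribution function reproduce all frequencies up to $W^{k-o(1)}$.**

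***Index Terms*—low-rank matrix, quantization, sparse errors, minimax estimation, transcendental curves.**

## I. Introduction

Sensors in a power grid produce nearly low-rank data that are private, costly to transmit, and sometimes wrong. Gao, Wang, Wang and Chow [13] proposed to add noise to each reading, quantize it, and let the operator recover the data matrix. Their model extends quantized matrix completion [3], [11] in two ways. Sparse errors enter before the noise is added, and each reading may be sent as $W$ copies with independent noise.

With a fraction $\varepsilon$ of errors of size at most $\alpha$, the guarantee of [13, Theorem 3] contains the term $2\alpha\sqrt\varepsilon$ for every $W$. Such a term is unavoidable for arbitrary error locations, even without quantization [2], [15]. However, most experiments in [13] use random locations, as in robust principal component analysis [8], and their error decreases with $W$. We ask what the best possible decrease is.

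The closest results concern scalar problems. With one bit per sample, robust mean estimation incurs an error of order $\varepsilon$ [1]. If bad batches of $W$ bits are arbitrary, the optimal error is of order $\varepsilon/\sqrt W$ [19]. From $W$ flips of each of $n$ coins, the distribution of their biases can be learned to accuracy $\max\{1/W,1/\sqrt{W\log n}\}$ over a wide range of $W$ [20], [21]. Without quantization, outliers that pass through the same noise as the clean data can permit consistent estimation [12], [16]. In quantized matrix recovery, the logistic and Gaussian models give the same rates up to constants at a fixed signal-to-noise ratio [3], [11], [13].

These results suggest a limit of order $1/W$ for both noise models. We prove that this is correct for logistic noise and wrong for Gaussian noise as soon as $K\ge3$. With Gaussian noise, each additional quantization level gains another power of $W$. To our knowledge, neither this separation nor any rate faster than $1/W$ was known for this problem.

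The cause is that the bin probabilities trace an algebraic curve in the logistic model and a transcendental curve in the Gaussian model. Polynomial inequalities are known to distinguish such curves [7]. Sharp growth estimates exist for graphs of entire functions [10] and for exponential curves [14]. Zero bounds with larger exponents exist for linear differential equations with algebraic coefficients [4]. These results limit how fast a polynomial can oscillate on a curve. We prove sharp estimates of this kind for the Gaussian curve. Recovery also needs the converse, that fast oscillation can be produced at every point, and this is our main technical contribution.

Section II formulates the problem. Section III gives the large-matrix limit and its exponent, Section IV treats finite matrices, and Section V concludes. The Appendix contains the proofs.

## II. Problem Formulation and Motivation

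Let $m\ge n\ge r\ge1$. The data matrix $L^*$ belongs to
$$\mathcal L=\{L\in\mathbb R^{m\times n}:\operatorname{rank}(L)\le r,\ \|L\|_\infty\le\alpha\}.$$
A random set $S$ contains each index independently with probability $\varepsilon\in(0,1/2)$. After seeing $L^*$ and $S$, a possibly randomized adversary chooses $C^*$ supported in $S$ with $\|C^*\|_\infty\le\alpha$. As in [13], the operator observes
$$Y^t_{ij}=\mathcal Q(L^*_{ij}+C^*_{ij}+N^t_{ij}),\qquad t\in[W].\tag{1}$$
Here $\mathcal Q(x)=l$ if $\omega_{l-1}<x\le\omega_l$, where $K\ge2$ and $-\infty=\omega_0<\dots<\omega_K=\infty$. The noise entries are i.i.d. and independent of everything else. Their distribution function $\Phi$ is logistic or Gaussian, and we choose units so that its scale parameter is $1$.

**(P)** How does the minimax error
$$\mathcal E=\inf_{\hat L}\ \sup_{L^*,\,\text{adversary}}\Big(\mathbb E\|\hat L-L^*\|_F^2/mn\Big)^{1/2}$$
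decay with $W$, and does the answer depend on $\Phi$?

The second part is a design question, because the sensor generates the noise itself. The parameters $K,\alpha,\varepsilon,\Phi,\omega_l$ are fixed and known. Positive constants $c,C$ may depend on them, but not on $m,n,r,W$.

Put $k=K-1$ and $F_l(x)=\Phi(\omega_l-x)$ for $l\in[k]$, and write $F=(F_1,\dots,F_k)$. Let $P_x$ be the law of the $W$ copies of an input $x$. Let $V_W$ be the space of complex polynomials of total degree at most $W$ in $F_1,\dots,F_k$. The mean $x\mapsto\mathbb E_x\psi$ of any statistic $\psi$ of the copies lies in $V_W$. Conversely, each monomial $F^a$ with $|a|\le W$ is the mean of a product of indicators $\mathbf 1_{[Y^t\le l]}$ with distinct $t$.

We write $I=[-2\alpha,2\alpha]$ and $J=[-\alpha/2,\alpha/2]$. The symbols $\|g\|_I$, $\|g\|_J$ and $\|g\|_R$ denote the maximum of $|g|$ on $I$, on $J$ and on the complex disc $|z|\le R$.

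We call the boundaries *admissible* if either all gaps $\omega_l-\omega_1$, $2\le l\le k$, are rational, or there are $c_0,C_0>0$ such that
$$\Big|\sum_{l=2}^k b_l(\omega_l-\omega_1)\Big|\ge c_0\|b\|_\infty^{-C_0}\quad\text{for all nonzero }b\in\mathbb Z^{k-1}.\tag{2}$$
Condition (2) always holds when $K\le3$. By the Borel–Cantelli lemma, it holds for almost all boundaries for every $K$.

## III. Matrix Recovery from Multiple Copies of Erroneous Measurements

### A. A recovery guarantee and its optimality

An entry with true value $x$ can produce any law in the compact convex set
$$\mathcal K(x)=\Big\{(1-\varepsilon)P_x+\varepsilon\!\int\! P_y\,d\mu(y):\ \mu\text{ a probability measure on }[x-\alpha,x+\alpha]\Big\}.$$
Define
$$\delta_W=\tfrac12\max\{|x-x'|:\ x,x'\in[-\alpha,\alpha],\ \mathcal K(x)\cap\mathcal K(x')\ne\emptyset\}.$$

For $d>0$ and $H\ge1$, we call $(d,H)$ *achievable* if the following holds. For all $x,x'\in[-\alpha,\alpha]$ with $|x-x'|\ge d$, some statistic $\psi_{x,x'}:[K]^W\to[-H,H]$ has mean at least $1$ on $\mathcal K(x)$ and at most $-1$ on $\mathcal K(x')$. We may take $\psi_{x',x}=-\psi_{x,x'}$.

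Our decoder uses pairwise tests in the manner of Le Cam and Birgé [5]. Let $\mathcal N\subset\mathcal L$ be a smallest net of $\mathcal L$ with Frobenius radius $\alpha\sqrt{rm}$. For $A,A'\in\mathcal N$, put
$$\Gamma(A,A')=\{(i,j):|A_{ij}-A'_{ij}|\ge d\},\qquad T(A,A')=\sum_{\Gamma(A,A')}\psi_{A_{ij},A'_{ij}}(Y_{ij}^1,\dots,Y_{ij}^W).$$
Let $\xi=C_1HW(r/n)^{2/5}$ for a large constant $C_1$, and let
$$\mathcal A=\{A\in\mathcal N:\ T(A,A')\ge|\Gamma(A,A')|-\xi mn\ \text{ for all }A'\in\mathcal N\}.\tag{3}$$
The estimate $\hat L$ is the center of the smallest Frobenius ball containing $\mathcal A$, or $0$ if $\mathcal A$ is empty.

**Theorem 1.** *If $(d,H)$ is achievable, then*
$$\mathbb E\|\hat L-L^*\|_F^2/mn\le d^2/4+C\sqrt{HW}\,(r/n)^{1/5}.\tag{4}$$
*For all $x,x'\in[-\alpha,\alpha]$, with $\operatorname{dist}$ denoting $\ell_1$ distance,*
$$\mathcal E^2\ge\frac{(x-x')^2}4\Big(1-\frac nr\operatorname{dist}\big(\mathcal K(x),\mathcal K(x')\big)\Big).\tag{5}$$
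*In particular, $\mathcal E\ge\delta_W$ always, and $\mathcal E\to\delta_W$ as $n/r\to\infty$ with $W$ fixed.*

No incoherence or singular-value assumption on $L^*$ is needed.

### B. Dependence on the noise distribution

Our main result determines the decay of $\delta_W$.

**Theorem 2.** *Let $W\to\infty$.*

*(i) For logistic noise with any $K$, and for Gaussian noise with $K=2$, we have $\delta_W=\Theta(1/W)$.*

*(ii) For Gaussian noise with $K\ge3$ and admissible boundaries,*
$$cW^{-(K-1)}\le\delta_W\le W^{-(K-1)+o(1)}.$$

For example, the main experiments in [13] use Gaussian noise and five levels with rational normalized boundaries. For that quantizer the limiting error is $W^{-4+o(1)}$. Replacing the noise by logistic noise changes it to $\Theta(1/W)$.

The theorem also has an interpretation in bits. A sensor loses nothing by sending only the histogram of its copies, which has
$$D_W=\binom{W+k}{k}$$
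possible values. With $b=\log_2D_W$ bits per entry, the limiting error is $2^{-(1+o(1))b}$ for Gaussian noise and $2^{-(1+o(1))b/(K-1)}$ for logistic noise.

### C. Approximation by polynomials in the Gaussian bin probabilities

The dimension of $V_W$ is at most $kW+1$ for logistic noise and equals $D_W$ for Gaussian noise. This alone does not prove Theorem 2, since a space of large dimension may resolve fine detail on only part of an interval. The next theorem excludes that possibility. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

**Theorem 3.** *Assume Gaussian noise, $k\ge2$, and admissible boundaries. Fix $0<\beta<k$. The following hold for all large $W$.*

*(i) Every polynomial $P$ of degree at most $W$ satisfies $\|P\|\le e^{CW^k\log W}\|P(F)\|_J$.*

*(ii) Every $g\in V_W$ satisfies $|g'(x)|\le CW^k\|g\|_J$ for real $|x|\le\alpha/4$.*

*(iii) For every real $|\lambda|\le W^\beta$, some $g\in V_W$ satisfies $\|e^{i\lambda x}-g\|_I\le e^{-c_\beta W^\beta}$, where $c_\beta>0$.*

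Combining (iii) with Jackson's theorem for trigonometric polynomials shows that $V_W$ approximates every $1$-Lipschitz function on $I$ to within $W^{-k+o(1)}$. Hence the law of $W$ repeated ordered probit responses determines any latent distribution on $I$ to Wasserstein-1 accuracy $W^{-(K-1)+o(1)}$. For binary responses the optimal accuracy is of order $1/W$ [20].

## IV. Extension to Matrices of Finite Size

We now let the matrix grow together with $W$. Put $\kappa=1$ for logistic noise, and $\kappa=K-1$ for Gaussian noise with admissible boundaries.

**Theorem 4.** *Fix $\theta>0$. If $W\to\infty$ and $\log(n/r)=W^{\theta+o(1)}$, then $\mathcal E=W^{-\gamma(\theta)+o(1)}$, where*
$$\gamma(\theta)=\begin{cases}(1+\theta)/2,&0<\theta\le1,\\ \theta,&1\le\theta\le\kappa,\\ \kappa,&\theta\ge\kappa.\end{cases}$$

The first branch agrees with the scalar rates in [16], [21]. In that range the two noise models have the same exponent. Beyond $\theta=1$ the logistic exponent stops improving. The Gaussian error continues to fall like $1/\log(n/r)$, up to factors $W^{o(1)}$, until it reaches the limit in Theorem 2.

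## V. Conclusion and Discussions

Repeated copies suppress errors that they all share, provided the error locations are random. The limiting exponent is $1$ for logistic noise and $K-1$ for Gaussian noise.

These results are information-theoretic. Our decoder is not efficient, and Theorem 4 shows that no decoder attains an exponent above $1$ unless $n/r$ is more than exponentially large in $W$. We have not removed the $o(1)$ in Theorem 2(ii), or the admissibility condition when $K\ge4$.

## Appendix

### A. Proof of Theorem 1

*Upper bound.* Matrices of rank at most $r$ and unit Frobenius norm have a $\tau$-net of size at most $(9/\tau)^{(m+n+1)r}$ [9, Lemma 3.1]. Discretizing the norm and moving the net points into $\mathcal L$ gives $\log|\mathcal N|\le Crm\log(en/r)$.

Let $A\in\mathcal N$ be nearest to $L^*$, and fix $A'\in\mathcal N$. For $(i,j)\in\Gamma=\Gamma(A,A')$, put
$$g_{ij}(x)=\mathbb E_x\psi_{A_{ij},A'_{ij}},\qquad \underline g_{ij}=\min_{|y|\le\alpha}g_{ij}(A_{ij}+y).$$
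Then $(1-\varepsilon)g_{ij}(A_{ij})+\varepsilon\underline g_{ij}\ge1$. Each $g_{ij}$ is $CHW$-Lipschitz, and $\sum|A_{ij}-L^*_{ij}|\le\alpha mn\sqrt{r/n}$. Therefore
$$\mathbb E[T(A,A')\mid S,C^*]\ge\sum_\Gamma\big(\mathbf 1_{[(i,j)\notin S]}\,g_{ij}(A_{ij})+\mathbf 1_{[(i,j)\in S]}\,\underline g_{ij}\big)-CHWmn\sqrt{r/n}.$$
The last sum has independent terms in $[-H,H]$ and mean at least $|\Gamma|$. Apply Hoeffding's inequality to it, and also to $T(A,A')$ given $(S,C^*)$. With probability at least $1-2e^{-m}$, for all $A'$ both lower deviations are at most
$$H\sqrt{2mn(\log|\mathcal N|+m)}\le CHmn(r/n)^{2/5}.$$
On this event $A\in\mathcal A$.

Since $T$ is antisymmetric, (3) gives $|\Gamma(B,B')|\le\xi mn$ for all $B,B'\in\mathcal A$. The center of a smallest enclosing ball is a convex combination of points on its boundary. Its squared radius therefore equals $\sum_{ij}\operatorname{Var}(B_{ij})$ for some random $B\in\mathcal A$. Let $B'$ be an independent copy and put $p_{ij}=\Pr(|B_{ij}-B'_{ij}|\ge d)$. Each $p_{ij}<1$, and their average is at most $\xi$.

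Let $a$ be the smallest value with $\Pr(B_{ij}\le a)>\sqrt{p_{ij}}$. Then $\Pr(B_{ij}<a)\le\sqrt{p_{ij}}$, and independence gives $\Pr(B_{ij}\ge a+d)\le\sqrt{p_{ij}}$. The second moment about $\min(a+d/2,\alpha)$ now gives
$$\operatorname{Var}(B_{ij})\le d^2/4+8\alpha^2\sqrt{p_{ij}}.$$
Averaging yields $\|\hat L-A\|_F^2/mn\le d^2/4+8\alpha^2\sqrt\xi$. Replacing $A$ by $L^*$ adds at most $C\sqrt{r/n}$, and the failure event adds at most $Ce^{-m}$. This proves (4).

*Lower bound.* Split the columns into $r$ groups of size at most $2n/r$. Independently for each row and group, give all entries the value $x$ or all the value $x'$, with equal probability. The resulting matrix lies in $\mathcal L$. The adversary draws the corrupted values independently so as to realize a closest pair of laws in $\mathcal K(x)$ and $\mathcal K(x')$.

The blocks are independent. The two possible laws $p,p'$ of a block's observations have total variation distance at most $(n/r)\operatorname{dist}(\mathcal K(x),\mathcal K(x'))$. The Bayes risk of an entry is
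$$\frac{(x-x')^2}2\sum\frac{pp'}{p+p'}\ge\frac{(x-x')^2}4\sum\min(p,p').$$
This proves (5), and hence $\mathcal E\ge\delta_W$.

*The limit.* Let $d>2\delta_W$. The sets $\mathcal K(x)$ vary continuously with $x$. By compactness, their distance is bounded below over pairs with $|x-x'|\ge d$. The minimax theorem gives
$$\operatorname{dist}(\mathcal K(x),\mathcal K(x'))=\max_{\|\psi\|_\infty\le1}\Big(\min_{\mathcal K(x)}\mathbb E\psi-\max_{\mathcal K(x')}\mathbb E\psi\Big).\tag{6}$$
Centering and scaling the maximizers shows that $(d,H)$ is achievable for some $H$. Now apply (4), let $n/r\to\infty$, and let $d\downarrow2\delta_W$. ∎

### B. Supporting Lemmas for the Proof of Theorem 3(i) and (ii)

In Appendices B–E the noise is Gaussian, $k\ge2$, the boundaries are admissible, and $R_*=|\omega_1|+2\alpha+3$.

**Lemma 1.** *The functions $F_1,\dots,F_k$ are algebraically independent over $\mathbb C$. Hence $\dim V_W=D_W$.*

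*Proof.* Each $F_l'$ is a nonzero multiple of $e^{\gamma_l}$, where $\gamma_l=\omega_lz-z^2/2$. Let $G$ be the free abelian group generated by the $\gamma_l$. The functions $e^\gamma$, $\gamma\in G$, are linearly independent over $\mathbb C(z)$. They generate over $\mathbb C(z)$ a field $\mathbb F$ that is closed under differentiation.

Choose an injective homomorphism $\chi:G\to\mathbb C^*$. The rule $e^\gamma\mapsto\chi(\gamma)e^\gamma$ defines an automorphism $U$ of $\mathbb F$ that commutes with differentiation. Its fixed field is $\mathbb C(z)$. Indeed, write a fixed element as a reduced quotient of Laurent polynomials in the exponentials. Since $U$ preserves supports, the numerator and denominator are eigenvectors of $U$. They are therefore monomials with the same exponent.

Ostrowski's theorem [18] states that if antiderivatives of elements of such a field are algebraically dependent over it, then a nontrivial constant linear combination of them lies in the field. Suppose, then, that $u=\sum b_lF_l\in\mathbb F$ with, say, $b_1\ne0$. Put
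$$v=(U-1)\prod_{l\ne1}(U-\chi(\gamma_l))\,u.$$
Then $v'=be^{\gamma_1}$ with $b\ne0$. The element $\prod_l(U-\chi(\gamma_l))u$ has zero derivative, so $U-1$ annihilates it. Thus $Uv=\chi(\gamma_1)v$, and $p=ve^{-\gamma_1}$ is a rational function with $p'+(\omega_1-z)p=b$. A pole of $p$ would give the left side a pole, and a nonzero polynomial $p$ would give it positive degree. This is a contradiction. ∎

**Lemma 2.** *Let $W\ge2$ and $D=D_W$. The Wronskian of the monomials $F^a$, $|a|\le W$, has modulus at least $e^{-CD^2\log D}$ at some real $z_0$ with $|z_0|\le R_*-1$.*

*Proof.* With $y_l=\omega_l-z$, we have
$$F_l(z+t)=F_l(z)+F_l'(z)G_l(t),\qquad G_l(t)=\int_0^te^{y_ls-s^2/2}\,ds.$$
The change from the monomials $G^a$ to the monomials $F^a$ is triangular. The Wronskian therefore equals
$$\Delta(z)\prod_{|a|\le W}F'(z)^a,\qquad \Delta(z)=\det\big[(G^a)^{(j)}(0)\big]_{0\le j<D,\ |a|\le W}.$$
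For $j\ge1$, $G_l^{(j)}(0)$ is the Hermite polynomial $He_{j-1}(y_l)$. So $\Delta$ is a polynomial in $y_1,\dots,y_k$ with integer coefficients and degree at most $D^2$. By Lemma 1 it is nonzero as a polynomial in $z$. The product of derivatives has modulus at least $e^{-CWD}$ on $[-R_*,R_*]$, so it remains to bound $\Delta$.

Suppose the gaps are rational with common denominator $Q$. Then $\Delta$ is nonzero at one of the points $\omega_1+j/D^2$, $0\le j\le D^2$. There its modulus is at least $(QD^2)^{-D^2}$.

Suppose instead that (2) holds. As $z\to+\infty$, Mills' ratio expansion gives $F_l\sim-F_l'/z$. It also shows that $F^a$ has the form $e^{q_a}z^{j}u(z)$, where $q_a'=a\cdot\omega-|a|z$, $j$ is an integer, and $u$ has a termwise differentiable asymptotic series in $1/z$ with nonzero constant term. For functions $f_a$ of this form whose polynomial exponents have nonconstant differences,
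$$\operatorname{Wr}(f_1,\dots,f_D)\sim\prod_af_a\prod_{a<b}(q_b'-q_a').$$
This follows by induction from $\operatorname{Wr}(f_1,\dots,f_D)=f_1^D\operatorname{Wr}((f_2/f_1)',\dots,(f_D/f_1)')$.

Hence the leading coefficient of $\Delta(z)$ is, up to sign, a product of at most $D^2$ factors. Each is a nonzero integer or a number $(b-a)\cdot\omega$ with $|a|=|b|$ and $a\ne b$. By (2), the product has modulus at least $e^{-CD^2\log D}$. Finally, every monic polynomial has modulus at least $1$ somewhere on $[-2,2]$. ∎

The next lemma bounds a polynomial through a determinant of derivatives, as in [4]. Multiplying by all polynomials of the same degree is a standard device in transcendence theory. The passage from (7) to (8) follows [10].

**Lemma 3.** *There are constants $C,A_0$ such that, for large $W$, every $g=P(F)$ with $\deg P\le W$ satisfies*
$$\|P\|\le e^{CW^k\log W}\|g\|_{R_*},\tag{7}$$
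$$\|g\|_{eR}\le e^{A_0W^k}\|g\|_R\qquad\text{for }R_*\le R\le W^{1/4}.\tag{8}$$

*Proof.* Normalize $\|P\|=1$. Write $\|g\|_{R_*}=e^{-t}$ and $D=D_W$, and note that $D_{2W}\le2^kD$. Take $z_0$ from Lemma 2 at degree $2W$. Let $\mathcal T$ map a polynomial $Q$ of degree at most $2W$ to the derivatives of $Q(F)$ at $z_0$ of orders $0,\dots,D_{2W}-1$. Then $|\det\mathcal T|\ge e^{-CD^2\log D}$. Cauchy's estimate gives
$$\|\mathcal TQ\|\le e^{CD\log D}\|Q(F)\|_{R_*}\le e^{C'D\log D}\|Q\|.$$

For $\deg Q\le W$, Gelfond's inequality [6, Lemma 1.6.11] gives $\|PQ\|\ge e^{-CW}\|P\|\|Q\|$. Hence
$$\|\mathcal T(PQ)\|\le e^{-t+CD\log D}\|PQ\|$$
on a subspace of dimension $D$. Multiplying singular values gives $|\det\mathcal T|\le e^{-tD+CD^2\log D}$. Thus $t\le CD\log D$, which is (7).

Since $\|F_l\|_R\le e^{CR^2}$ for $R\ge1$, and $k\ge2$, we get
$$\|g\|_{\sqrt W}\le e^{CW^2}\le e^{C'W^k\log W}\|g\|_R.$$
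The function $\log\|g\|_R$ is convex in $\log R$, and $\log(\sqrt W/R)\ge\frac14\log W$. Comparing slopes gives (8). ∎

**Lemma 4.** *Let $g$ be holomorphic near the disc $|z-x|\le s$, where $x$ is real. Suppose $|g|\le\mu$ on its real diameter and $|g|\le\mu e^\Lambda$ on the disc, with $\Lambda\ge1$. Then $|g'(x)|\le2e\Lambda\mu/s$.*

*Proof.* In either half-disc, the harmonic measure of the semicircle at $z$ is at most $2|z-x|/s$. The two-constants theorem gives $|g|\le e\mu$ on $|z-x|=s/(2\Lambda)$. Apply Cauchy's estimate on that circle. ∎

### C. Proof of Theorem 3(i) and (ii)

The two-constants theorem in $\{|z|<eR_*\}\setminus J$ gives $\|g\|_{R_*}\le\|g\|_J^\vartheta\|g\|_{eR_*}^{1-\vartheta}$ for a fixed $\vartheta\in(0,1)$. With (8), this yields
$$\|g\|_{R_*}\le e^{A_0W^k/\vartheta}\|g\|_J.$$
Part (i) now follows from (7). Part (ii) follows from Lemma 4 with $s=\alpha/4$. ∎

### D. Supporting Lemmas for the Proof of Theorem 3(iii)

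We expand a function in powers of an element of $V_w$ that has a zero of very high order. Such auxiliary functions go back to Siegel. Each expansion improves the approximation exponent and shrinks the disc by a fixed factor. We can afford this shrinkage because $A_0$ in (8) does not depend on the radius. In Appendices D and E, the constants $c,C$ may depend on the fixed radii and exponents.

**Lemma 5.** *There is a constant $A_1>0$ with the following property. For every $R\ge R_*$ and all $w\ge w_0(R)$, there are $h\in V_w$ and $\rho\in[R,2R]$ such that, with $\nu=D_w-1$,*
$$|h(z)|\le\Big(\frac{|z|}{4R}\Big)^\nu\quad(|z|\le4R),\qquad \min_{|z|=\rho}|h(z)|\ge e^{-A_1\nu}.\tag{9}$$

*Proof.* By Lemma 1, some $h\in V_w$ with $\|h\|_{4R}=1$ vanishes to order at least $\nu$ at $0$. Schwarz's lemma gives the first bound.

We use the minimum modulus theorem [17, Ch. I, Theorem 11]. Let $f$ be holomorphic on $|z|\le2es$ with $f(0)=1$, and let $0<\tau<1$. On $|z|\le s$, outside discs whose radii sum to at most $4\tau s$, it states that
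$$\log|f(z)|\ge-\big(2+\log(3e/(2\tau))\big)\log\|f\|_{2es}.$$
Choose $|z_1|=R$ with $|h(z_1)|=\|h\|_R$. Apply the theorem to $h(z_1+z)/h(z_1)$ with $s=3R$ and $\tau=1/25$. The excluded diameters sum to less than $R$, so some circle $|z|=\rho\in[R,2R]$ in the original coordinate avoids them. Since $6e+1<e^3$, (8) gives
$$|h|\ge e^{-21A_0w^k}\|h\|_R\ge e^{-23A_0w^k}$$
on this circle. Finally, $w^k\le k!\,\nu$. ∎

The complex curve $F$ may cross itself, so we first approximate up to a fixed multiplier. Given $R_0$ and a nonzero entire function $q$, put
$$M_W=\{g/q:\ g\in V_W,\ g/q\text{ is holomorphic near }|z|\le R_0\}.$$
These finite-dimensional spaces increase with $W$, and $V_wM_W\subset M_{W+w}$. For $R\le R_0$, let $\mathcal P(R,\beta)$ be the following statement.

> There are $R'$ and $W_0$ such that, for every $W\ge W_0$ and every entire $f$, some $v\in M_W$ satisfies $\|f-v\|_R\le e^{-W^\beta}\|f\|_{R'}$.

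**Lemma 6.** *For every $R_0\ge R_*$, there is a nonzero entire $q$ for which $\mathcal P(R_0,1/2)$ holds.*

*Proof.* Apply Lemma 5 with $R=2e^{A_1}R_0$ and one fixed large $w$. After rescaling $h$, we have $|h|<1/2$ on $|z|\le R_0$ and $|h|>2$ on $|z|=\rho$. By Rouché's theorem, for $|t|<2$ the equation $h(z)=t$ has a fixed number $p$ of roots $z_1(t),\dots,z_p(t)$ in $|z|<\rho$.

Over a small disc of regular values, these roots are distinct holomorphic functions with nonzero derivatives. Suppose that $F_l(z_i(t))\equiv F_l(z_j(t))$ for both $l=1,2$. Differentiating and dividing gives $e^{(\omega_2-\omega_1)(z_i-z_j)}\equiv1$, so $z_i-z_j$ is constant. The differentiated identity then makes this constant a period of $F_1'$, so it is zero and $i=j$.

Consequently, for a suitable combination $u=F_1+bF_2$, the function
$$E(t)=\prod_{i\ne j}\big(u(z_i(t))-u(z_j(t))\big)$$
is not identically zero. It is holomorphic on $|t|<2$, because it is symmetric in the roots and bounded. Let $Q$ be the monic polynomial with the same zeros as $E$ in $|t|\le1$, counted with multiplicity, and put $q=Q(h)$.

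For entire $f$, define $b_0,\dots,b_{p-1}$ by Lagrange interpolation:
$$\sum_{s<p}b_s(t)X^s=Q(t)\sum_if(z_i)\prod_{j\ne i}\frac{X-u(z_j)}{u(z_i)-u(z_j)}.$$
Each $b_s$ is $Q/E$ times a symmetric expression without denominators. It is therefore holomorphic and bounded by $C\|f\|_\rho$ on a fixed disc of radius greater than $1$. Substituting $t=h(z)$ and $X=u(z)$ gives $qf=\sum_sb_s(h)u^s$ near $|z|\le R_0$.

Divide $b_s=r_s+Qc_s$, where $r_s$ is a polynomial of degree below $\deg Q$. Then $c_s$ is holomorphic and $|c_s|\le C\|f\|_\rho$ on the unit disc. Let $c_{s,j}$ be its Taylor polynomial of degree $j$, and put
$$g=\sum_s(r_s+Qc_{s,j})(h)\,u^s\in V_{w(j+\deg Q)+p}.$$
The function $f-g/q=\sum_s(c_s-c_{s,j})(h)u^s$ is holomorphic near $|z|\le R_0$ and bounded on that disc by $C2^{-j}\|f\|_\rho$. Taking $j=\lfloor W/(2w)\rfloor$ proves the lemma. ∎

**Lemma 7.** *Let $\eta=e^{-2A_1-1}$, $R_*\le R\le R_0/2$, and $0<\beta<k$. Then $\mathcal P(2R,\beta)$ implies $\mathcal P(\eta R,\beta')$ whenever $0<\beta'<1+\beta(1-1/k)$.*

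*Proof.* Fix $0<b<\beta/k$ with $1+b(k-1)>\beta'$, and put $w=\lfloor W^b\rfloor$. Take $h,\rho,\nu$ from Lemma 5. Then $\nu=\Theta(W^{bk})=o(W^\beta)$.

Let $\mathcal B$ be the Banach space of functions continuous on $|z|\le\rho$ and holomorphic inside. For $f\in\mathcal B$, define the Hermite-type interpolant
$$\Pi f(z)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{f(\zeta)}{h(\zeta)}\,\frac{h(\zeta)-h(z)}{\zeta-z}\,d\zeta.$$
This function is entire. Since $\|h'\|_{2R}\le1/(2R)$, (9) gives $\|\Pi f\|_\rho\le e^{A_1\nu}\|f\|_\rho$. Cauchy's formula shows that $(f-\Pi f)/h\in\mathcal B$, and by (9) its norm is at most $2e^{2A_1\nu}\|f\|_\rho$.

Let $R'$ be the radius in $\mathcal P(2R,\beta)$. Applying (8) to $h$ a fixed number of times gives $\|\Pi f\|_{R'}\le e^{C\nu}\|f\|_\rho$. Since $\nu=o(W^\beta)$, for large $W$ some $v\in M_W$ satisfies $\|\Pi f-v\|_\rho\le\frac12\|f\|_\rho$.

Repeat this construction on the residual $\Pi f-v$, and sum the resulting geometric series. As $M_W$ is closed in $\mathcal B$, every $f\in\mathcal B$ has an exact decomposition
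$$f=v+hf_1,\qquad v\in M_W,\quad f_1\in\mathcal B,\quad \|f_1\|_\rho\le4e^{2A_1\nu}\|f\|_\rho.\tag{10}$$

Apply (10) successively $j=\lfloor W/w\rfloor$ times. This gives
$$f=\sum_{i<j}v_ih^i+h^jf_j,$$
and the sum lies in $M_{2W}$. On $|z|\le\eta R$, the last term is at most
$$\big(4e^{2A_1\nu}(\eta/4)^\nu\big)^j\|f\|_\rho\le e^{-\nu j}\|f\|_\rho.$$
Here $\nu j\ge cW^{1+b(k-1)}$. Replacing $W$ by $\lfloor W/2\rfloor$ proves $\mathcal P(\eta R,\beta')$. ∎

### E. Proof of Theorem 3(iii)

The map $x\mapsto1+x(1-1/k)$ is a contraction with fixed point $k$. Starting from $1/2$, some finite number $j$ of applications of Lemma 7 therefore reaches an exponent $\beta_1\in(\beta,k)$. The number $j$ does not depend on $R_0$. Choose $R_0=(2/\eta)^jR_*$ and take $q$ from Lemma 6. We obtain $\mathcal P(R_*,\beta_1)$ with some radius $R'$.

It remains to remove $q$. Write $q=q_1q_2$, where $q_1$ is a polynomial whose zeros lie in $I$, and $q_2$ is entire without zeros in $I$. Let $f(z)=e^{i\lambda z}$.

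On the real line, $F_1$ is injective with nonvanishing derivative. Hermite interpolation therefore gives a polynomial $g_0$ in $F_1$, of fixed degree and with coefficients $O(W^C)$, such that $f_0=(f-g_0)/q_1$ is entire. The maximum principle on a large fixed circle gives $\|f_0\|_{R'}\le e^{CW^\beta}$.

Since $1/q_2$ is holomorphic near $I$, Bernstein's approximation theorem gives a polynomial $p$ of degree at most $\lceil W^\beta\rceil$ with $\|1-q_2p\|_I\le Ce^{-cW^\beta}$. As $p$ is bounded on $I$, we also have $\|p\|_{R'}\le e^{CW^\beta}$. Hence some $v\in M_W$ satisfies $\|pf_0-v\|_I\le e^{-W^{\beta_1}+CW^\beta}$.

The function $g=g_0+qv$ lies in $V_W$, and
$$f-g=(f-g_0)(1-q_2p)+q(pf_0-v).$$
Both terms are exponentially small in $W^\beta$ on $I$, uniformly in $\lambda$. ∎

### F. Supporting Lemmas for the Proofs of Theorems 2 and 4

**Lemma 8.** *The following pairs are achievable for large $W$.*

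*(a) For either noise, $(d,Ce^{C/(Wd^2)})$ for every $d\ge C/W$.*

*(b) Under the assumptions of Theorem 3, $(\pi W^{-\beta},e^{CW^k\log W})$.*

*Proof.* Put $\tau=(1-2\varepsilon)/2$. Suppose a statistic has mean function $g$ with $\|g\|_I\le1+\tau$, $g(x)\ge1-\tau$, and $g(x')\le-1+\tau$. Its mean is then at least $\tau$ on $\mathcal K(x)$ and at most $-\tau$ on $\mathcal K(x')$. So it suffices to construct such statistics and divide them by $\tau$.

(a) Let $j=\lfloor W/4\rfloor$ and $u(y)=F_1(y)-F_1(x)$. Put $s=\tan(\pi/(2j))/|u(x')|$. Then $s\le C'/(Wd)\le1$. With $U_t=\mathbf 1_{[Y^t=1]}-F_1(x)$, define
$$\psi=\operatorname{Re}\prod_{t=1}^{2j}(1+isU_t)\prod_{t=1}^j(1-s^2U_{2j+t}U_{3j+t}).$$
Then $|\psi|\le e^{2js^2}\le e^{C/(Wd^2)}$, and its mean is
$$g(y)=(1-s^4u(y)^4)^j\cos\big(2j\arctan(su(y))\big).$$
Thus $|g|\le1$, $g(x)=1$, and $g(x')=-(1-\tan^4(\pi/(2j)))^j\to-1$.

(b) Put $\lambda=\pi/|x-x'|\le W^\beta$. By Theorem 3(iii), a real $g\in V_W$ approximates $\cos(\lambda(y-x))$ on $I$ to within $\tau$. By Theorem 3(i), its coefficients are at most $e^{CW^k\log W}$. Replacing each monomial by the corresponding product of indicators gives the statistic. ∎

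**Lemma 9.** *Let $B\ge2/\alpha$ and $\zeta\ge0$. Suppose every real statistic $\psi$, with mean function $g$, satisfies*
$$|g'(x)|\le B\big(\|g\|_J+\zeta\|\psi\|_\infty\big)\qquad\text{for }|x|\le\alpha/4.\tag{11}$$
*Then $\operatorname{dist}(\mathcal K(0),\mathcal K(\varepsilon/B))\le\zeta$.*

*Proof.* Let $x'=\varepsilon/B\le\alpha/4$ and $\|\psi\|_\infty\le1$, and put $\Omega=\max_Jg-\min_Jg$. Subtract from $\psi$ the midpoint of $g(J)$ and apply (11). This gives $|g(0)-g(x')|\le\varepsilon(\Omega/2+2\zeta)$. The corruption intervals of $0$ and $x'$ both contain $J$. The difference in (6) is therefore at most $\varepsilon(\Omega/2+2\zeta)-\varepsilon\Omega\le\zeta$. ∎

### G. Proof of Theorem 2

Achievability of $(d,H)$ implies $\delta_W\le d/2$. Both upper bounds therefore follow from Lemma 8, since $\beta<k$ is arbitrary.

For the lower bounds, Lemma 9 shows that it suffices to prove (11) with $\zeta=0$ and $B=CW^\kappa$. In case (ii), this is Theorem 3(ii).

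For logistic noise, every $g\in V_W$ has the form
$$g(z)=\frac{p(e^z)}{\prod_{l=1}^k(1+e^{z-\omega_l})^W},\qquad \deg p\le kW.$$
For $K=2$ and either noise, $g=p(F_1)$ with $\deg p\le W$. On a fixed compact set, a polynomial of degree $O(W)$ is bounded by $e^{CW}$ times its maximum on a fixed interval. In both cases, therefore, $|g|\le e^{CW}\|g\|_J$ within distance $s_0=\min(1,\alpha/4)$ of $[-\alpha/4,\alpha/4]$. Lemma 4 gives (11) with $B=CW$. ∎

### H. Proof of Theorem 4

Put $\ell=\log(en/r)=W^{\theta+o(1)}$.

*Lower bound.* The bin probabilities $f_l(z)=\Phi(\omega_l-z)-\Phi(\omega_{l-1}-z)$ are positive on $J$. For $x\in J$ and $|y|\le s_0$,
$$|f_l(x+iy)|^2=f_l(x+iy)f_l(x-iy)=f_l(x)^2+O(y^2).$$
So if $\|\psi\|_\infty=1$, its mean function satisfies
$$|g(x+iy)|\le\Big(\sum_l|f_l(x+iy)|\Big)^W\le e^{CWy^2}.$$
Put $\zeta=r/(2n)$. Apply Lemma 4 with $\mu=\|g\|_J+\zeta$, $s=s_0\min(1,\sqrt{\ell/W})$, and $\Lambda=C\ell$. This proves (11) with $B=C(\ell+\sqrt{W\ell})$. Lemma 9 and (5) give $\mathcal E\ge c/B$. Together with $\mathcal E\ge\delta_W$, we obtain
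$$\mathcal E\ge c\max\Big\{W^{-\kappa},\frac1{\ell+\sqrt{W\ell}}\Big\}=W^{-\gamma(\theta)+o(1)}.$$

*Upper bound.* Fix $0<\beta<\gamma(\theta)$. It suffices to find an achievable pair $(W^{-\beta},H)$ with $\log H=o(\ell)$. The last term of (4) is then smaller than every power of $1/W$.

If $\gamma(\theta)\le1$, then $\beta<1$ and $2\beta-1<\theta$. Lemma 8(a) gives $\log H=O(1+W^{2\beta-1})=o(\ell)$.

Otherwise the noise is Gaussian, $k\ge2$, and $\gamma(\theta)=\min(\theta,k)$. Choose $b$ with $\beta<bk<\min(\theta,k)$, and use only the first $w=\lfloor W^b\rfloor$ copies. Apply Lemma 8(b) to these copies with an exponent in $(\beta/b,k)$. For large $W$, this gives $d\le W^{-\beta}$ and $\log H=O(W^{bk}\log W)=o(\ell)$. ∎

## References

[1] P. Abdalla and J. Chen, "Robust mean estimation under quantization," arXiv:2601.07074, 2026.

[2] A. Agarwal, S. Negahban, and M. J. Wainwright, "Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions," *Ann. Statist.*, vol. 40, 2012.

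[3] S. A. Bhaskar, "Probabilistic low-rank matrix completion from quantized measurements," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] G. Binyamini, "Zero counting and invariant sets of differential equations," arXiv:1510.00120, 2015.

[5] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[6] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[7] L. Bos, N. Levenberg, P. Milman, and B. A. Taylor, "Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$," *Indiana Univ. Math. J.*, vol. 44, 1995.

[8] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[9] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

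[10] D. Coman and E. A. Poletsky, "Transcendence measures and algebraic growth of entire functions," *Invent. Math.*, vol. 170, 2007.

[11] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, vol. 3, 2014.

[12] I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130, 2026.

[13] P. Gao, R. Wang, M. Wang, and J. H. Chow, "Low-rank matrix recovery from noisy, quantized and erroneous measurements," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[14] S. Kadyrov and M. Lawrence, "Bernstein–Walsh inequalities in higher dimensions over exponential curves," *Constr. Approx.*, vol. 44, 2016.

[15] O. Klopp, K. Lounici, and A. B. Tsybakov, "Robust matrix completion," *Probab. Theory Related Fields*, vol. 169, 2017.

[16] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350, 2024.

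[17] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1964.

[18] A. Ostrowski, "Sur les relations algébriques entre les intégrales indéfinies," *Acta Math.*, vol. 78, 1946.

[19] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," in *Proc. ITCS*, 2018.

[20] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," in *Advances in Neural Information Processing Systems*, 2017.

[21] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," in *Proc. ICML*, 2019.
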